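\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{The Redundancy of Two-Neighbor Constrained Codes\\ for Rank Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buzaglo and Yaakobi studied two constraints on permutations of length $n$ that limit inter-cell interference in flash memories: the two-neighbor $k$-constraint and its asymmetric version. For $k=\lceil n^\epsilon\rceil$ they proved that the capacities are $(1+\epsilon)/2$ and $1$. Their estimates give the number of admissible permutations to within factors of $e^{O(n)}$ and $e^{o(n\ln n)}$, respectively.

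We determine both numbers to within a factor of $(en/k)^{O(k)}$, uniformly for $1\le k<n$, in terms of the largest eigenvalue of an explicit matrix. This factor is polynomial in $n$ for fixed $k$ and is $e^{o(n)}$ whenever $k=o(n)$. In particular, if $k\to\infty$ and $k=o(n)$, the first constraint admits $((2+o(1))nk/e^2)^{n/2}$ permutations. For every $k=o(n)$, the second admits $n!\,((2+o(1))/\ln(n/k))^n$ permutations, so its redundancy per cell tends to infinity although its capacity is $1$. We also derive consequences for constrained error-correcting codes.
\end{abstract}

\section{Introduction}

A flash memory keeps information in the charge levels of its cells. Charge is hard to place precisely, and it leaks over time. The \textbf{\emph{rank modulation}} scheme~\cite{JMSB09} addresses both problems by storing in $n$ cells only the permutation that ranks their levels. It does not remove inter-cell interference (ICI), which raises the level of a cell whose neighbors are programmed much higher~\cite{LHC02}.

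Sala and Dolecek~\cite{SD13} limited ICI by admitting only permutations whose adjacent entries differ by at most $k$. Buzaglo and Yaakobi~\cite{BY14,BY16} studied two weaker requirements. In the set $A_{n,k}$, each interior entry is within $k$ of at least one neighbor. In the set $B_{n,k}$, this is required only of entries that are smaller than both neighbors. Their main result is that, for $k=\lceil n^\epsilon\rceil$,
$$
\lim_{n\to\infty}\frac{\ln|A_{n,k}|}{\ln n!}=\frac{1+\epsilon}{2},\qquad
\lim_{n\to\infty}\frac{\ln|B_{n,k}|}{\ln n!}=1 .
$$
Gabrys and Milenkovic~\cite{GM16} obtained the same capacity $(1+\epsilon)/2$ under an additional balancing constraint. We know of no later work that sharpens the estimates for either set.

These limits leave the actual cost of the constraints open. When $k\to\infty$ and $k=o(n)$, the bounds of~\cite{BY14} place $|A_{n,k}|^{2/n}/(nk)$ between $e^{-2}-o(1)$ and $16+o(1)$, a gap of more than three bits per cell. For $|B_{n,k}|$, the upper bound used there is $n!$, and the lower bound does not depend on $k$.

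In this work we determine both sizes much more precisely. Put $L=\ln(en/k)$. In Section~\ref{sec:match} we define a function $\Lambda_k(x)$, the largest eigenvalue of an explicit $2^k\times2^k$ matrix, and a number $\nu_k$ obtained from it by one integration. For all $1\le k<n$ we prove that
\begin{align}
\ln|A_{n,k}|&=\tfrac12\ln n!+n\ln\Lambda_k\big(k/\sqrt n\big)+O(kL),\label{eq:mainA}\\
\ln|B_{n,k}|&=\ln n!-n\ln\frac u2+\frac nu+O(kL),\qquad\text{where } ue^u=\frac{4en}{\nu_k},\label{eq:mainB}
\end{align}
with absolute implied constants. We also evaluate $\Lambda_k$ and $\nu_k$ for large $k$. For $k=\lceil n^\epsilon\rceil$ the resulting redundancies are
\begin{align*}
\ln\frac{n!}{|A_{n,k}|}&=\frac n2\ln\frac n{2k}-\sqrt{\frac{nk}2}+O\big((n^{\epsilon}+n^{1-\epsilon})\ln n\big), && 0<\epsilon<1,\\
\ln\frac{n!}{|B_{n,k}|}&=n\ln\ln n+n\ln\frac{1-\epsilon}2+o(n), && 0\le\epsilon<1.
\end{align*}
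In the first line the error is $o(n)$, and it is of smaller order than the square root when $\epsilon>1/3$. Optimal codes thus store asymptotically half a bit per cell more than Construction~1 of~\cite{BY14}. The second line shows how the cost of the asymmetric constraint depends on $\epsilon$. Our lower bounds are counting arguments and do not supply efficient encoders. For $k$ proportional to $n$, the errors in \eqref{eq:mainA} and \eqref{eq:mainB} are $O(n)$, and we claim no improvement in that range.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:match} studies matchings with short edges, which govern both constraints. We prove~\eqref{eq:mainA} in Section~\ref{sec:sym} and~\eqref{eq:mainB} in Section~\ref{sec:asym}. Section~\ref{sec:ecc} adds a minimum distance requirement.

\section{Definitions and Notations}\label{sec:def}

We write $[n]=\{1,\ldots,n\}$ and list a permutation $\sigma\in S_n$ as $[\sigma(1),\ldots,\sigma(n)]$, where $\sigma(i)$ is the rank of cell $i$. The \emph{neighbors} of an entry are the entries in the adjacent positions. An interior entry is a \emph{valley} if both neighbors are larger, and a \emph{peak} if both are smaller.

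\begin{definition}[{\cite[Definitions 1 and 2]{BY14}}]
Let $1\le k<n$. The \textbf{two-neighbor $k$-constraint} and the \textbf{asymmetric two-neighbor $k$-constraint} define the sets
\begin{align*}
A_{n,k}&=\big\{\sigma\in S_n:\ \min\{|\sigma(i-1)-\sigma(i)|,\,|\sigma(i+1)-\sigma(i)|\}\le k\ \text{ for } 1<i<n\big\},\\
B_{n,k}&=\big\{\sigma\in S_n:\ \min\{\sigma(i-1),\sigma(i+1)\}-\sigma(i)\le k\ \text{ for } 1<i<n\big\}.
\end{align*}
The \textbf{redundancy} of a code $\mathcal C\subseteq S_n$ is $\ln(n!/|\mathcal C|)$.
\end{definition}

Implied constants are absolute unless stated otherwise. We have $\ln n\le kL$, and $[n]$ has $e^{O(kL)}$ subsets of size $O(k)$. We use the elementary inequalities
\begin{equation}\label{eq:elem}
j!\ge k^je^{-k},\qquad (2r)!\le(2^rr!)^2\le(2r+1)!,\qquad
1\le\frac{n^t(n-t)!}{n!}\le e^{t^2/n}\quad(0\le t\le n).
\end{equation}
The last follows from $\sum_{i<t}\ln(1-i/n)\ge n\int_0^{t/n}\ln(1-y)\,dy\ge-t^2/n$.

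To \textbf{compress} a finite set $V$ of integers, or an object built on $V$, is to relabel $V$ as $[|V|]$ in increasing order. Compression never increases the distance between two elements.

\begin{lemma}\label{lem:pad}
Let $0\le j\le n$, and suppose that every entry of $\tau\in S_{n-j}$ is within $k$ of a neighbor. Then $\tau$ is a prefix of at least $k^je^{-j-k}$ members of $A_{n,k}$. In particular, $|B_{n,k}|\ge|A_{n,k}|\ge k^ne^{-n-k}$.
\end{lemma}
\begin{proof}
Split the $j$ largest values into intervals of size $k+1$, the last possibly shorter. Append the intervals one after another, each in an arbitrary order. There are at most $j/k+1$ intervals, and the first inequality of~\eqref{eq:elem} applies to each.
\end{proof}

\section{Matchings with Short Edges}\label{sec:match}

Fix $k\ge1$. A \textbf{matching} of a finite set $V\subset\mathbb Z$ is a set of disjoint pairs $\{v,v'\}\subseteq V$, called edges, with $1\le|v-v'|\le k$. An uncovered element is a \textbf{hole}. For $x>0$, a matching with $t$ holes has weight $x^t$. Let $Z_V$ be the total weight, and let $Z_N=Z_{[N]}$. A \emph{random matching} is drawn with probability proportional to its weight. This is the monomer--dimer model~\cite{HL72} on a power of a path.

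We use the usual transfer matrix method (compare~\cite{Sch09}). Scan a matching from left to right. After $i$ elements, the \emph{state} is the set $D\subseteq[k]$ of those $j$ for which $i+j$ is matched to a scanned element. If $1\in D$, the next step is a \emph{closing} step, of weight $1$. Otherwise it is a \emph{hole} step, of weight $x$, or an \emph{opening} step, of weight $1$, which adds to $D$ one element of $\{2,\ldots,k+1\}\setminus D$. In every case we then subtract $1$ from all elements and discard $0$. Let $T_x$ be the matrix of these weights. Then $Z_{[N]\setminus D}=T_x^N(D,\emptyset)$ for $N\ge k$.

Every state leads to $\emptyset$ by hole and closing steps. Every $D$ is reached from $\emptyset$ in $k$ steps, by matching $i$ to $i+k$ for $i\in D$. There is a loop at $\emptyset$, so $T_x$ is primitive. Let $\Lambda=\Lambda_k(x)$ be its largest eigenvalue. By the Perron--Frobenius theorem, $\Lambda$ is smooth in $x$, $Z_{N+1}/Z_N\to\Lambda$, and
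$$h_x(D)=\lim_{N\to\infty}Z_{[N]\setminus D}/Z_N$$
is a positive right eigenvector. Moreover, as $v\to\infty$ and $N-v\to\infty$, the probability that $v$ is a hole in a random matching of $[N]$ tends to
$$p=p(x)=x\Lambda'(x)/\Lambda(x)\in(0,1).$$

\begin{lemma}\label{lem:basic}
The following hold for all $x>0$.
\begin{enumerate}
\item[(a)] $Z_V\le Z_{|V|}\le\Lambda^{|V|}$, $\ h_x(D)\le\Lambda^{-|D|}$, and $p\le x/\Lambda$.
\item[(b)] The set $[2r]$ has at least $k^re^{-2r-k}$ matchings without holes. Also $\Lambda\ge\sqrt k/e$ and $1\le\Lambda^2-x\Lambda\le k$.
\item[(c)] For each $n\ge k$ there is $N_0$ with $n-k\le N_0\le n$ and $Z_{N_0}\ge2^{-k}\Lambda^{N_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Compression gives $Z_V\le Z_{|V|}$, and concatenation gives $Z_N^j\le Z_{jN}$. The element $v$ is a hole with probability $xZ_{[N]\setminus\{v\}}/Z_N$. The claims follow by taking limits.

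(b) Split $[2r]$ into at most $2r/k+1$ intervals of even size at most $k+1$. An interval of size $2j$ has $(2j-1)!!\ge j!\ge k^je^{-k}$ matchings without holes. This gives the first claim and hence the second. The third follows from $xZ_{N-1}+Z_{N-2}\le Z_N\le xZ_{N-1}+kZ_{N-2}$.

(c) In a matching of $[n+N]$, the elements of $[n]$ that are matched beyond $n$ form a subset $D$ of $\{n-k+1,\ldots,n\}$. No edge joins $[n]\setminus D$ to its complement, so $Z_{n+N}\le\sum_DZ_{n-|D|}Z_{N+|D|}$. Divide by $Z_N$ and let $N\to\infty$. We get $\Lambda^n\le\sum_DZ_{n-|D|}\Lambda^{|D|}$, a sum of $2^k$ terms.
\end{proof}

The function $\xi(x)=x/\Lambda(x)$ is strictly increasing because $p<1$. By Lemma~\ref{lem:basic}(b) it maps $(0,\infty)$ onto $(0,1)$.

\begin{definition}
For $0<y<1$ let $\lambda(y)=\Lambda(\xi^{-1}(y))$, and define $\nu_k$ by
$$\ln\nu_k=-1+2\int_0^1\ln\lambda(y)\,dy .$$
\end{definition}
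The function $\lambda$ is increasing, and Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:lambda}
ke^{-2}\le\lambda(y)^2\le\frac{k}{1-y},\qquad ke^{-3}\le\nu_k\le k .
\end{equation}

\begin{example}
For $k=1$ we have $\Lambda^2=x\Lambda+1$, so $\lambda(y)^2=1/(1-y)$ and $\nu_1=1$. Formulas \eqref{eq:mainA} and \eqref{eq:mainB} become
$$|A_{n,1}|=\sqrt{n!}\;e^{\sqrt n/2}\,n^{O(1)},\qquad |B_{n,1}|=n!\,\big(2e^{1/u}/u\big)^n\,n^{O(1)},\quad ue^u=4en .$$
\end{example}

Our estimates are uniform in $k$ because holes are weakly correlated. The next lemma and its alternating path proof are standard in matching theory; see~\cite{HL72,KK98,AASV21} for results of this kind. We include the proof for completeness.

\begin{lemma}\label{lem:cov}
In a random matching of $V$, let $I_v$ indicate that $v$ is a hole, and let $p_v=\Ex I_v$. Then $\sum_{v'\ne v}|\Cov(I_v,I_{v'})|\le p_v(1-p_v)$.
\end{lemma}
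\begin{proof}
For independent random matchings $M,M'$,
$$\Cov(I_v,I_{v'})=\Ex\big[I_v(M)\,(1-I_v(M'))\,(I_{v'}(M)-I_{v'}(M'))\big].$$
The product of the first two factors indicates an event of probability $p_v(1-p_v)$. On this event, $v$ is an end of a path component $Q$ of $M\triangle M'$. If $v'$ is an interior vertex of $Q$, the third factor vanishes. If $v'\notin Q$, exchanging $M$ and $M'$ outside $Q$ preserves the probability of the pair and reverses the sign of the third factor. Thus only the outcomes in which $v'$ is the other end of $Q$ contribute, and these are disjoint for different $v'$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $H_x(D)=\Lambda(x)^{-|D|}h_x(D)$. For all $D\subseteq[k]$ and $x,x'>0$,
$$|\ln H_x(D)-\ln H_{x'}(D)|\le2k\,|\ln(x/x')| .$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cov}, $d\ln p_v/d\ln x=\sum_{v'\in V}\Cov(I_v,I_{v'})/p_v$ lies in $[0,2]$. Hence the logarithm of $Z_{V\setminus\{v\}}/Z_V=p_v/x$ is a $1$-Lipschitz function of $\ln x$. The ratio $Z_{[N]\setminus D}/Z_N$ is a product of $|D|\le k$ such ratios. Let $N\to\infty$, and note that $\ln\Lambda$ is also $1$-Lipschitz in $\ln x$.
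\end{proof}

We now evaluate $\Lambda_k$ and $\nu_k$ for large $k$. As in the work of Kahn and Kim on regular graphs~\cite{KK98}, the hole probability nearly solves a quadratic equation. Let
$$\nu=2\exp\Big(-1-\frac12\int_0^1(\theta+\ln\theta)(1+\theta)e^{\theta/2}\,d\theta\Big)=0.8399\ldots$$

\begin{lemma}\label{lem:largek}
We have $\ln\nu_k=\ln(\nu k)+O(1/k)$. For $0<x\le\sqrt k$,
$$\ln\Lambda_k(x)=\frac12\ln\frac{2k}e+\frac{x}{\sqrt{2k}}+O\Big(\frac{x^2+\ln(2k)}{k}\Big).$$
\end{lemma}
\begin{proof}
An edge $\{v,v'\}$ is present with probability $\Ex[I_vI_{v'}]/x^2$. Sum over the $2k$ edges at $v$, apply Lemma~\ref{lem:cov}, and pass to the limit. This gives
\begin{equation}\label{eq:quad}
|x^2(1-p)-2kp^2|\le p(1-p).
\end{equation}
Let $\theta\in(0,1)$ solve $x^2\theta=2k(1-\theta)^2$, and put
$$\bar p=1-\theta,\qquad\bar\Lambda=\sqrt{2k/(\theta e^\theta)},\qquad\bar\xi=x/\bar\Lambda=(1-\theta)e^{\theta/2}.$$
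Differentiation with respect to $\theta$ shows that $d\ln\bar\Lambda/d\ln x=\bar p$. Dividing~\eqref{eq:quad} by $2k(1-p)$ gives
$$\frac p{2k}\ge\Big|\frac{\bar p^2}{1-\bar p}-\frac{p^2}{1-p}\Big|=\frac{|p-\bar p|\,(p+\bar p-p\bar p)}{(1-p)\theta}\ge\frac{p\,|p-\bar p|}{\theta}.$$
Hence $|p-\bar p|\le\theta/(2k)\le\min\{1/(2k),x^{-2}\}$. Both $\Lambda/x$ and $\bar\Lambda/x$ tend to $1$ as $x\to\infty$. Therefore $\Delta(x)=|\ln(\Lambda/\bar\Lambda)|$ satisfies
\begin{equation}\label{eq:Delta}
\Delta(x)\le\int_x^\infty|p(y)-\bar p(y)|\,\frac{dy}y\le
\begin{cases}
\big(1+\ln(\sqrt k/x)\big)/(2k),&x\le\sqrt k,\\
1/(2x^2),&x\ge\sqrt k.
\end{cases}
\end{equation}
Since $p(y),\bar p(y)\le ey/\sqrt k$, the range $y\le1/\sqrt k$ contributes $O(1/k)$ to the integral. Thus $\Delta(x)=O(\ln(2k)/k)$ for all $x$. If $x\le\sqrt k$, then $\bar p\le1/2$, $\ \bar p=x/\sqrt{2k}+O(x^2/k)$, and $\ln\bar\Lambda=\frac12\ln(2k/e)+\bar p+O(\bar p^2)$. This proves the second claim.

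Since $\ln\Lambda=\ln x-\ln\xi$, we have $\ln\nu_k=1+2\int_0^\infty\ln x\,d\xi(x)$. Changing the variable to $\theta$ gives
$$\ln(\nu k)=-1+2\int_0^\infty\ln\bar\Lambda\,d\bar\xi(x)=1+2\int_0^\infty\ln x\,d\bar\xi(x).$$
Now $|\xi-\bar\xi|\le\min\{1,ex/\sqrt k\}\,\Delta(x)$. Integration by parts and~\eqref{eq:Delta} yield
$|\ln\nu_k-\ln(\nu k)|\le2\int_0^\infty|\xi-\bar\xi|\,dx/x=O(1/k)$.
\end{proof}

\section{The Two-Neighbor Constraint}\label{sec:sym}

We first construct many members of $A_{n,k}$ and then prove a matching upper bound. Throughout this section $x=k/\sqrt n$, so $\sqrt k/e\le\Lambda\le2\sqrt k$ by Lemma~\ref{lem:basic}(b).

Construction~1 of~\cite{BY14} concatenates pairs taken from fixed intervals of values. We allow arbitrary close pairs, and we extend some of them to triples.

\begin{construction}\label{con:sym}
Given $N\le n$, draw a random matching of $[N]$. Each hole $y$ independently chooses a uniform \emph{target} among the $2k$ integers $y\pm1,\ldots,y\pm k$. A hole is \emph{good} if its target lies in an edge of the matching that contains no target of another hole. Otherwise it is \emph{bad}.

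If $b$ is the target of a good hole $y$, the edge $\{a,b\}$ becomes the \emph{piece} $[a,b,y]$. Every other edge $\{a,b\}$ becomes the piece $[a,b]$ or $[b,a]$, by a fair coin. Discard the bad holes, concatenate the pieces in uniformly random order, and compress. Call the result $\tau$.
\end{construction}

Every entry of $\tau$ is within $k$ of a neighbor. Call a junction between consecutive pieces \emph{short} if the two entries that meet there differ by at most $k$ before compression.

\begin{theorem}\label{thm:Alow}
For all $1\le k<n$, $\ |A_{n,k}|\ge\sqrt{n!}\,\Lambda^ne^{-O(kL)}$.
\end{theorem}
\begin{proof}
If $n<4k$, then $\sqrt{n!}\,\Lambda^n\le(4k)^n$ and Lemma~\ref{lem:pad} suffices. Otherwise choose $N\in\{0,\ldots,n\}$ to maximize $Z_N(2/\Lambda)^N$. The maximum is at least $2^{n-2k}$ by Lemma~\ref{lem:basic}(c). Together with $Z_N\le\Lambda^N$ and maximality, this gives
$$N\ge n-2k,\qquad Z_N\ge4^{-k}\Lambda^N,\qquad Z_{N-2}\le4Z_N/\Lambda^2 .$$
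Apply Construction~\ref{con:sym} with this $N$. Two given elements are both holes with probability at most $x^2Z_{N-2}/Z_N\le\beta$, where $\beta=4e^2k/n$.

At most $2k$ holes have a target outside $[N]$. The expected number of holes whose target is a hole is at most $N\beta$. Two holes with targets in the same edge are within $3k$ of each other, and given the matching, two holes have such targets with probability at most $1/k$. The number $s$ of bad holes therefore satisfies $\Ex s\le2k+N\beta+6N\beta=O(k)$.

Among $r$ pieces, a given ordered pair is consecutive with probability $1/r$. Each piece can form a short junction with at most $2k$ successors, so the expected number of short junctions is at most $2k$. By Markov's inequality, for some $K=O(k)$, there are at most $K$ bad holes and at most $K$ short junctions with probability at least $1/2$.

We bound the probability of obtaining a given $\tau\in S_{N-s}$ within this event. There are $e^{O(kL)}$ choices for the set of bad holes and the positions of the short junctions. The first set lets us undo the compression. The other junctions are then the places where adjacent entries differ by more than $k$. So these choices determine the sequence of pieces, the matching, and the targets of the good holes. If the matching has $r$ edges and $t=N-2r$ holes, this sequence of pieces has probability at most
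$$\frac{x^t}{Z_N}\cdot\frac1{(2k)^{t-s}}\cdot\frac1{2^{r-t+s}}\cdot\frac1{r!}
=\frac{k^sn^{-t/2}}{Z_N\,2^rr!}
\le\frac{k^s4^k(\sqrt n\,\Lambda)^{n-N}}{\sqrt{n!}\,\Lambda^n}
\le\frac{k^{j}e^{O(kL)}}{\sqrt{n!}\,\Lambda^n},$$
where $j=n-N+s=O(k)$. Here we used $2^rr!\ge\sqrt{n!}\,n^{-(n-N+t)/2}$, which follows from~\eqref{eq:elem}.

Consequently, for some $j=O(k)$, the construction yields at least $k^{-j}\sqrt{n!}\,\Lambda^ne^{-O(kL)}$ permutations $\tau\in S_{n-j}$. Lemma~\ref{lem:pad} completes the proof.
\end{proof}

\begin{theorem}\label{thm:Aup}
For all $1\le k<n$, $\ |A_{n,k}|\le\sqrt{n!}\,\Lambda^ne^{O(k+\ln n)}$.
\end{theorem}
\begin{proof}
Cut $\sigma\in A_{n,k}$ wherever adjacent entries differ by more than $k$. Only the first and last parts can be single entries. Divide each longer part into pieces of length $2$ or $3$ by a fixed rule. The first two entries of the pieces form a matching of $[n]$, say with $r$ edges and $t=n-2r$ holes.

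Given this matching, there are at most $(n+1)^2$ choices for the single entries at the ends. Each of the remaining $j\le t$ holes has at most $2k$ choices for the entry preceding it, and this choice orients one edge. It remains to orient the other $r-j$ edges and to order the pieces. So the matching arises from at most $(n+1)^2k^t2^rr!$ permutations. Let $\mu(n,t)$ be the number of matchings of $[n]$ with $t$ holes. By~\eqref{eq:elem},
$$|A_{n,k}|\le(n+1)^{5/2}\sqrt{n!}\,\sum_{t=0}^n\mu(n,t)\,x^te^{t^2/(2n)} .$$
The terms with $t\le30\sqrt{nk}$ sum to at most $e^{450k}Z_n\le e^{450k}\Lambda^n$. For larger $t$, Lemma~\ref{lem:basic}(a) gives $\mu(n,t)\le\binom nt\Lambda^{n-t}$, so the term is at most
$$\Lambda^n\Big(\frac{e^{3/2}nx}{t\Lambda}\Big)^t\le\Lambda^n\Big(\frac{e^{5/2}\sqrt{nk}}{t}\Big)^t\le2^{-t}\Lambda^n .$$
Summing over $t$ proves the theorem.
\end{proof}

Theorems~\ref{thm:Alow} and~\ref{thm:Aup}, Lemma~\ref{lem:largek}, and Stirling's formula give our first main result.

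\begin{cor}\label{cor:A}
For all $1\le k<n$,
\begin{align*}
\ln|A_{n,k}|&=\tfrac12\ln n!+n\ln\Lambda_k\big(k/\sqrt n\big)+O(kL)\\
&=\ln n!-\frac n2\ln\frac n{2k}+\sqrt{\frac{nk}2}+O\Big(kL+\frac{n\ln(2k)}k\Big).
\end{align*}
In particular, $|A_{n,k}|=((2+o(1))nk/e^2)^{n/2}$ if $k\to\infty$ and $k=o(n)$.
\end{cor}

\section{The Asymmetric Two-Neighbor Constraint}\label{sec:asym}

We reduce the enumeration of $B_{n,k}$ to a question about random words. Let $w_1,w_2,\ldots$ be independent uniform letters from $[m]$. Let $G_b$ be the event that the second occurrence of the letter $b$ comes at most $k$ positions after the first, and let
$$P(m)=\Pr[G_1\cap\cdots\cap G_m].$$
We first estimate $P(m)$. We then show that $|B_{n,k}|$ is close to the maximum over $m$ of
$$F(m)=(2m)^n4^{-m}P(m).$$

An \textbf{$r$-diagram} is a matching with $r$ edges of some interval $[N]$, in which $N$ is not a hole. The \emph{index} of a hole is the number of edges lying entirely to its left. For $\by=(y_0,\ldots,y_{r-1})\in[0,1)^r$, give a hole of index $c$ the weight $y_c$, and give a diagram the product of the weights of its holes. Let $Y(\by)$ be the total weight of all $r$-diagrams.

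On the event $G_1\cap\cdots\cap G_m$, the first two occurrences of the letters form an $m$-diagram. Its edges can be labeled by letters in $m!$ ways, and a hole of index $c$ can carry any of $c$ letters. Thus
\begin{equation}\label{eq:PY}
P(m)=\frac{m!}{m^{2m}}\;Y\Big(0,\frac1m,\ldots,\frac{m-1}m\Big).
\end{equation}

\begin{lemma}\label{lem:Y}
Let $\by$ have length $r$, and let $\by\by'$ be its concatenation with $\by'$. Then
$$k^re^{-2r-k}\le Y(\by)\le\prod_{c=0}^{r-1}\frac k{1-y_c},\qquad
Y(\by)Y(\by')\le Y(\by\by')\le2^kY(\by)Y(\by').$$
\end{lemma}
\begin{proof}
The first inequality follows from Lemma~\ref{lem:basic}(b). For the second, record the number of holes of each index, and the edge lengths in the order of their right ends. These data determine the diagram by a scan from the right. Indeed, an element that is not the left end of an edge already met is a hole if holes of the current index remain, and is the next right end otherwise.

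The third inequality follows by concatenating diagrams. For the fourth, let $N_1$ be the $r$-th smallest right end, and let $D$ consist of the elements below $N_1$ that are matched beyond $N_1$. Compress $[N_1]\setminus D$ and its complement separately. This gives two diagrams whose weights, under $\by$ and $\by'$, multiply to the original weight. The original diagram is determined by them and by the set $\{N_1-v:v\in D\}\subseteq[k]$.
\end{proof}

\begin{lemma}\label{lem:P}
For all $m,k\ge1$, $\ \ln P(m)=m\ln(\nu_k/m)+O(R)$, where $R=k\ln(2+m/k)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:PY} and Stirling's formula, it suffices to prove that
\begin{equation}\label{eq:goal}
\ln Y\Big(0,\frac1m,\ldots,\frac{m-1}m\Big)=2m\int_0^1\ln\lambda(y)\,dy+O(R).
\end{equation}
If $m\le2k$, both the left side and the integral term are $m\ln k+O(k)$, by Lemma~\ref{lem:Y} and~\eqref{eq:lambda}. Suppose that $m>2k$. Use Lemma~\ref{lem:Y} to split off the first $k$ weights and the last $k$ weights. Each group contributes $k\ln k+O(R)$ to the left side. By~\eqref{eq:lambda}, each of the ranges $y<k/m$ and $y>1-k/m$ contributes the same to the right side. It remains to treat $\by=(k/m,\ldots,(m-k-1)/m)$.

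For $k\le c<m-k$ put $x_c=\xi^{-1}(c/m)$ and $\lambda_c=\Lambda(x_c)=\lambda(c/m)$. We run the usual Markov chain associated with a Perron eigenvector, changing its parameter as it proceeds. The walk starts at $\emptyset$ and has phases $c=k,\ldots,m-k-1$. In phase $c$ it moves from $D$ to $D'$ with probability
$$\frac{T_{x_c}(D,D')\,h_{x_c}(D')}{\lambda_c\,h_{x_c}(D)} .$$
A phase ends with its first closing step, which occurs almost surely by irreducibility. If phase $c$ leads from $D_c$ to $D_{c+1}$ and has $t_c$ hole steps, then it has $t_c+2+|D_{c+1}|-|D_c|$ steps in all. Its probability is therefore
$$(c/m)^{t_c}\,\lambda_c^{-2}\,H_{x_c}(D_{c+1})/H_{x_c}(D_c).$$

Let $x_*=x_{m-k-1}$. By~\eqref{eq:lambda}, $x_k\ge k^{3/2}/(em)$ and $x_*\le\sqrt m$. The $x_c$ increase, so by Lemma~\ref{lem:lip} the ratios of the values of $H$ telescope with a total logarithmic error of at most $2k\ln(x_*/x_k)=O(R)$. The probabilities of all walks sum to $1$. Hence
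\begin{equation}\label{eq:walks}
\prod_c\lambda_c^2=e^{O(R)}\sum_{\text{walks}}H_{x_*}(D_{m-k})\prod_c(c/m)^{t_c}.
\end{equation}

The walks ending at $\emptyset$ are exactly the $(m-2k)$-diagrams, and they contribute $Y(\by)$ to the sum. A walk ending at a state of size $j$ has $j$ unclosed opening steps, all among its last $k$ steps. Deleting them and compressing gives a diagram with the same numbers $t_c$. Each diagram comes from at most $\binom kjk^j$ such walks. For these walks $H_{x_*}(D_{m-k})\le(e^2/k)^j$, by Lemma~\ref{lem:basic}. The sum in~\eqref{eq:walks} thus lies between $Y(\by)$ and $(1+e^2)^kY(\by)$, so
$$\ln Y(\by)=2\sum_c\ln\lambda(c/m)+O(R).$$
Since $\lambda$ increases, the last sum differs from $m\int_{k/m}^{1-k/m}\ln\lambda(y)\,dy$ by at most $\ln\lambda(1-k/m)-\ln\lambda(k/m)=O(R)$. This proves~\eqref{eq:goal}.
\end{proof}

Let $u$ be the positive solution of $ue^u=4en/\nu_k$. By~\eqref{eq:lambda}, $u\ge1$ and $u=\Theta(L)$. Lemma~\ref{lem:P} gives
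\begin{equation}\label{eq:Ff}
\ln F(m)=f(m)+O(kL)\quad(1\le m\le n+4),\qquad f(y)=n\ln(2y)-y\ln(4y/\nu_k).
\end{equation}
We have $f''(y)=-n/y^2-1/y$ and $f'(n/u)=0$. So $f$ is concave, with maximum
\begin{equation}\label{eq:fstar}
f^*=f(n/u)=\ln n!-n\ln\frac u2+\frac nu+O(\ln n).
\end{equation}

A sequence is \emph{V-shaped} if it decreases to its smallest entry and then increases; either part may be empty. Construction~2 of~\cite{BY14} joins monotone runs at valleys formed by reserved pairs of consecutive values. The next construction also pairs each valley with a close value, but lets a random word choose the pairs.

\begin{construction}\label{con:asym}
Draw the word $w$ conditioned on $G_1\cap\cdots\cap G_m$. Give each position an independent fair \emph{side}, left or right. Start with $m$ empty sequences, called \emph{segments}. For $y=1,\ldots,n$, put the value $y$ at the end of segment $w_y$ indicated by its side. Let $\sigma\in S_n$ be the concatenation of segments $1,\ldots,m$.
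\end{construction}

\begin{lemma}\label{lem:valid}
Every segment is V-shaped. Its smallest entry $y$ either has a neighbor in $\{y+1,\ldots,y+k\}$ within the segment, or is the only entry and satisfies $y>n-k$. Consequently $\sigma\in B_{n,k}$.
\end{lemma}
\begin{proof}
Values are added at the ends in increasing order. The second occurrence of the letter $w_y$ is at a position at most $y+k$, and this value is placed next to $y$ unless it exceeds $n$. Finally, a valley of $\sigma$ must be the smallest entry of its segment, and in both cases it satisfies the constraint.
\end{proof}

\begin{theorem}\label{thm:Blow}
For all $1\le k<n$, $\ \ln|B_{n,k}|\ge f^*-O(kL)$.
\end{theorem}
\begin{proof}
If $n/k$ is bounded, then $f^*=n\ln k+O(k)$ and Lemma~\ref{lem:pad} suffices. We therefore assume that $n/k$ exceeds a sufficiently large absolute constant.

\emph{Step 1: the choice of $m$.} Let $m\in[n]$ maximize $F$. Since $f(\lceil n/u\rceil)=f^*-O(1)$, equation~\eqref{eq:Ff} shows that both $\ln F(m)$ and $f(m)$ are at least $f^*-O(kL)$. On $(0,2n/u]$ we have $f''\le-u^2/(4n)$, so
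$$f\big(n/u\pm n/(2u^2)\big)\le f^*-n/(32u^2)<f(m).$$
Concavity gives $|m-n/u|\le n/(2u^2)$, and hence $|n/m-u|\le1$. It follows that $m\ge4$, $\ n/m^2=O(1)$, and $e^{n/m}=\Theta(m/k)$. From $F(m-2)\le F(m)$ we obtain
$$P(m-2)/P(m)\le(1-2/m)^{-n}=O(m^2/k^2).$$

Write $\Pr^*$ for probability in Construction~\ref{con:asym}, and $\Pr$ for probability before conditioning. Let $J$ be an event determined by the positions and sides of two letters $a,a+1$. Under $\Pr$, deleting these two letters leaves a uniform word on $m-2$ letters, independent of the deleted data. The deletion preserves $G_b$ for each remaining letter $b$. Therefore
\begin{equation}\label{eq:cond}
{\Pr}^*[J]\le\frac{P(m-2)}{P(m)}\Pr[J\cap G_a\cap G_{a+1}]=O(m^2/k^2)\,\Pr[J\cap G_a\cap G_{a+1}].
\end{equation}

\emph{Step 2: three rare events.} If a letter $b$ occupies positions independently, each with probability at most $q$, then
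\begin{equation}\label{eq:q}
\Pr[G_b]\le kq,\qquad\Pr[G_b,\ w_y=b]\le3kq^2 .
\end{equation}
For the first bound, condition on the first occurrence. For the second, distinguish whether $y$ is the first, the second, or a later occurrence. Now let $\{b,b'\}=\{a,a+1\}$, $\ y\le n$, and $y<y'\le y+k$. Consider the following events.
\begin{itemize}
\item $J_1$: the letter $b$ does not occur in $w_1,\ldots,w_n$.
\item $J_2$: the first occurrence of $b$ is at $y$, and none of the positions $y+1,\ldots,n$ carries $(a,\text{right})$ or $(a+1,\text{left})$.
\item $J_3$: $w_y=b$, this is not the first occurrence of $b$, and $w_{y'}\in\{b,b'\}$.
\end{itemize}
We have $\Pr[J_1]=(1-1/m)^n=O(k/m)$ and $\Pr[J_2]=m^{-1}(1-1/m)^{n-1}=O(k/m^2)$. Given either event, the positions remain independent, and $G_b$ has probability at most $k/m$. Given also the positions of $b$, the first bound in~\eqref{eq:q} applies to $b'$ with $q=1/(m-1)$. So $G_a\cap G_{a+1}$ has conditional probability $O(k^2/m^2)$.

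For $J_3$, the event that $G_b$ holds and $y$ is an occurrence of $b$ other than the first has probability at most $3k/m^2$. It is determined by the positions of $b$ up to $y$. Requiring $w_{y'}=b$ and $G_{b'}$ multiplies its probability by at most $k/(m(m-1))$. Requiring $w_{y'}=b'$ and $G_{b'}$ multiplies it by at most $3k/(m-1)^2$. Both bounds follow from~\eqref{eq:q} after conditioning on the positions of $b$. Thus~\eqref{eq:cond} gives
$${\Pr}^*[J_1]=O(k/m),\qquad{\Pr}^*[J_2]=O(k/m^2),\qquad{\Pr}^*[J_3]=O(1/m^2).$$
There are $O(m)$, $O(mn)$, and $O(mnk)$ events of the three types. Let $X_i$ count the events of type $J_i$ that occur. As $n/m=O(L)$, Markov's inequality shows that with $\Pr^*$-probability at least $1/2$,
\begin{equation}\label{eq:typical}
X_1=O(k),\qquad X_2+X_3=O(kL).
\end{equation}

\emph{Step 3: special entries.} A \emph{cut} is a place where two nonempty segments meet. Call an entry $y$ of $\sigma$ \emph{special} if $y>n-k$, or if $y$ is not a valley and has a neighbor $y'$ with $y<y'\le y+k$. This property depends only on $\sigma$. We claim that~\eqref{eq:typical} leaves only $O(kL)$ special entries.

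Set aside the entries larger than $n-k$, the two end entries, and the entries next to a cut at which an empty segment is skipped. There are at most $k+2+2X_1$ of them. Any other special entry $y$ has both neighbors in segments $w_y-1$, $w_y$, or $w_y+1$. If $y$ is not the smallest entry of its segment, an event $J_3$ occurs for $y,y'$. If it is the smallest, then it has a smaller neighbor across a cut, because it is not a valley. No value larger than $y$ was placed on either side of that cut, so an event $J_2$ occurs for $y$. This proves the claim.

\emph{Step 4: counting preimages.} Fix $\sigma$ and consider the outcomes satisfying~\eqref{eq:typical} that produce it. The larger of the two entries at a cut is a peak, unless it is the smallest entry of its segment. In that case it is special, by Lemma~\ref{lem:valid}. Every peak is next to a cut, because segments are V-shaped. Peaks are not adjacent, so there are fewer than $m$ of them. A peak next to two cuts is a segment by itself and is therefore special.

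The set of cuts is thus determined by one bit for each peak that is not special and two bits for each special entry. This gives at most $2^me^{O(kL)}$ possibilities. There are $e^{O(kL)}$ choices for the set of empty segments. These data determine $w_1,\ldots,w_n$ and their sides, except for the sides of the smallest entries of the segments, which have at most $2^m$ possibilities.

Each choice of the first $n$ letters and sides has $\Pr^*$-probability at most $(2m)^{-n}/P(m)$. Hence
$$\frac12\le|B_{n,k}|\cdot4^me^{O(kL)}\cdot\frac{(2m)^{-n}}{P(m)}=\frac{|B_{n,k}|\,e^{O(kL)}}{F(m)} ,$$
and the theorem follows from Step~1.
\end{proof}

For the upper bound we reverse the construction. The only obstacle is a valley whose smaller neighbor is a peak, and we first delete enough such valleys to remove it.

\begin{lemma}\label{lem:Bup}
For all $1\le k<n$,
$$|B_{n,k}|\le2\sum_{m=1}^{n+4}(2m+2k)^{n+4}\,4^{-m}P(m).$$
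\end{lemma}
\begin{proof}
For $\sigma\in B_{n,k}$ let $\hat\sigma=[1,2,\sigma(1)+4,\ldots,\sigma(n)+4,4,3]$. Call an entry a \emph{minimum} if it is smaller than all its neighbors, and call its smallest neighbor its \emph{partner}. Every minimum of $\hat\sigma$ is within $k$ of its partner. Both end entries are minima, and their partners are not peaks.

Mark each peak that is the partner of a minimum, and for each marked peak delete one such minimum. No two deleted entries are adjacent. A deleted entry lies between its partner $z$ and an entry $a>z$. After the deletion, $a$ still has a smaller neighbor on that side, while $z$ has a larger one. So each marked peak becomes neither a peak nor a minimum, and all other surviving entries keep their type. The surviving minima also keep their neighbors.

If $s$ entries were deleted, compression gives $\tau\in S_N$ with $N=n+4-s$. Both ends of $\tau$ are minima, each minimum is within $k$ of its partner, and no partner is a peak.

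A given $\tau$ arises from at most $\binom{n+4}s(2k)^s$ permutations. To see this, record the marked positions of $\tau$. For each, record the side of the deleted entry and its distance from the marked peak. Now scan the original values from $n+4$ downward. A value was deleted exactly when it lies at the recorded distance below a marked peak, whose original value is already known. Otherwise it belongs to the largest entry of $\tau$ not yet treated. This recovers $\hat\sigma$.

If $\tau$ has $m$ minima, it has $m-1$ peaks. Cutting just before or just after each peak gives $2^{m-1}$ decompositions into $m$ V-shaped segments. In each segment, the two smallest entries are a minimum and its partner. Let $w_y$ be the number of the segment containing the value $y$. There are at most $m^NP(m)$ possible words $w_1,\ldots,w_N$, and for each word there are $2^{N-m}$ ways to make the segments V-shaped. The number of such $\tau$ is therefore at most $2(2m)^N4^{-m}P(m)$. Multiply by $\binom{n+4}s(2k)^s$ and sum over $s$ and $m$.
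\end{proof}

\begin{theorem}\label{thm:Bup}
For all $1\le k<n$, $\ \ln|B_{n,k}|\le f^*+O(kL)$.
\end{theorem}
\begin{proof}
For $1\le m\le n+4$,
$$(m+k)\ln\frac{4(m+k)}{\nu_k}-m\ln\frac{4m}{\nu_k}=k\ln\frac{4(m+k)}{\nu_k}+m\ln\Big(1+\frac km\Big)=O(kL).$$
By Lemma~\ref{lem:P}, the logarithm of the $m$-th term in Lemma~\ref{lem:Bup} is thus $f(m+k)+O(kL)\le f^*+O(kL)$. There are $n+4$ terms.
\end{proof}

We can now state our second main result.

\begin{cor}\label{cor:B}
Let $1\le k<n$, and let $u>0$ solve $ue^u=4en/\nu_k$. Then
$$\ln|B_{n,k}|=\ln n!-n\ln\frac u2+\frac nu+O(kL).$$
If $u$ is instead defined by $ue^u=\kappa n/k$, where $\kappa=4e/\nu=12.945\ldots$, the same formula holds with error $O(kL+n/(kL))$. In particular, if $k=o(n)$, then
$$|B_{n,k}|=n!\,\Big(\frac{2+o(1)}{\ln(n/k)}\Big)^n .$$
\end{cor}
\begin{proof}
The first claim combines Theorems~\ref{thm:Blow} and~\ref{thm:Bup} with~\eqref{eq:fstar}. By Lemma~\ref{lem:largek}, the two values of $u$ differ by $O(1/k)$, and both are $\Theta(L)$. This gives the second claim. If $k=o(n)$, then $u\sim\ln(n/k)$ and $kL=o(n)$.
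\end{proof}

\section{The Size of Error-Correcting Constrained Codes}\label{sec:ecc}

The \emph{inversion distance} of~\cite{BY14} is the Kendall $\tau$ distance between the inverses of two permutations. It counts the pairs of cells that the two permutations rank in opposite orders. Let $E(n,k,d)$ and $\widetilde E(n,k,d)$ be the largest sizes of codes with inversion distance at least $d$ in $A_{n,k}$ and in $B_{n,k}$, respectively.

Counting inversion tables shows that a ball of radius $d-1$ has at most $\binom{n+d}n$ members. The Gilbert--Varshamov argument, as in~\cite{BM10,BY14}, gives
\begin{equation}\label{eq:GV}
E(n,k,d)\ge|A_{n,k}|\Big/\binom{n+d}n,\qquad\widetilde E(n,k,d)\ge|B_{n,k}|\Big/\binom{n+d}n .
\end{equation}
So for $1\le d\le n$, formulas \eqref{eq:mainA} and \eqref{eq:mainB} also hold for $\ln E(n,k,d)$ and $\ln\widetilde E(n,k,d)$, with an additional error $O(d\ln(en/d))$.

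For $d=\lceil n^{\epsilon_2}\rceil$ with $1\le\epsilon_2\le2$, the asymmetric capacity is $2-\epsilon_2$~\cite[Theorem~7]{BY14}, the same as for unconstrained codes~\cite{BM10}. The constraint appears in the next term.

\begin{theorem}
Fix $0\le\epsilon_1<1$ and $1\le\epsilon_2<2$, and let $k=\lceil n^{\epsilon_1}\rceil$ and $d=\lceil n^{\epsilon_2}\rceil$. As $n\to\infty$,
$$\ln\widetilde E(n,k,d)=(2-\epsilon_2)\,n\ln n-n\ln\ln n+O(n),$$
where the implied constant depends on $\epsilon_1$ and $\epsilon_2$.
\end{theorem}
\begin{proof}
The lower bound follows from~\eqref{eq:GV}, Corollary~\ref{cor:B}, and $\binom{n+d}n\le(2ed/n)^n$.

For the upper bound, let $q=\lfloor d/n\rfloor$ and split $[n]$ into intervals of size $q$, the last possibly shorter. Call two permutations equivalent if, in every position, their entries lie in the same interval. Equivalent permutations are at distance at most $n(q-1)/2<d$, so distinct codewords lie in distinct classes. Each class has at least $q^ne^{-n-q}$ members, since $j!\ge q^je^{-q}$. The class of a member of $B_{n,k}$ is contained in $B_{n,k+2q}$. Therefore
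$$\widetilde E(n,k,d)\le|B_{n,k+2q}|\;q^{-n}e^{n+q}.$$
Since $k+2q=\Theta(n^{\max\{\epsilon_1,\epsilon_2-1\}})$, Corollary~\ref{cor:B} gives $\ln|B_{n,k+2q}|=n\ln n-n\ln\ln n+O(n)$. Finally, $\ln q=(\epsilon_2-1)\ln n+O(1)$.
\end{proof}

\end{document}
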